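# A SHORT PROOF OF CHANG'S LEAST-INDEX THEOREM FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang proved in 1979 that, for a P-matrix or a positive semi-definite matrix, breaking ties by least index makes three algorithms finite: the Dantzig–Cottle principal pivoting method, Lemke's algorithm, and Cottle's parametric algorithm. We derive all three results from one short lemma. Its proof scales two directions of motion so that a certain linear function takes the same value on both, and then subtracts them. This replaces the induction, the four cases and the enlarged tableaux of the original argument. The finiteness of no other pivoting scheme is assumed. For the principal pivoting method, the proof also covers sufficient matrices.

# PART I

# THE LEAST-INDEX RULE IN THE PRINCIPAL PIVOTING METHOD

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The *linear complementarity problem* $(q,M)$ asks for vectors $w,z$ such that

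$$w=q+Mz,\tag{1}$$

$$w\ge0,\quad z\ge0,\tag{2}$$

$$w^Tz=0.\tag{3}$$

It is *infeasible* if (1) and (2) have no common solution. An algorithm *processes* the problem if it finds a solution or establishes infeasibility. The variables $w_i$ and $z_i$ are *complements* and form the *pair of index $i$*. A *P-matrix* has positive principal minors. A *positive semi-definite* matrix satisfies $v^TMv\ge0$ for all $v$, and need not be symmetric.

In a degenerate problem, several variables may tie for leaving the basis, and a pivoting method may *circle* through the same bases forever. The main result of Chang's report [2] excludes this.

**Chang's theorem.** *Let $M$ be a P-matrix or a positive semi-definite matrix. With the least-index rule, the principal pivoting method (PPM) and Lemke's algorithm process $(q,M)$ in finitely many steps, and Cottle's parametric algorithm terminates in finitely many steps.*

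The algorithms and their tie-breaking rules are stated below. The report also studies the smallest examples of circling without the rule, a separate question that we do not treat.

For P-matrices, Chang reduces the theorem to the finiteness of Murty's scheme [13], of which Rohn [14] later gave a short proof. Schmelzer [15] has recently made a similar reduction for a positive definite parametric problem. The hard case is the semi-definite one, where pivots of order two occur. There Chang's Lemma 4 uses an induction and four cases, the last of which enlarges the matrix and compares three tableaux. Chang and Cottle [3] treat quadratic programming, and Cottle and Chang [7] extend the result on the PPM to sufficient matrices. (I recall the proof in [7] as an adaptation of the same case analysis, but have not been able to consult it.) The finiteness proofs for the related criss-cross method [9], [11] also distinguish cases according to the types of pivot.

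Much of the argument below is borrowed. Looking at the largest index that takes part in circling is the device of Murty [13] and Bland [1]. Testing the signs of the products in a difference of two solutions is standard in this subject; see [9], [14]. The sum $w_s+z_s$ of the distinguished pair is Cottle's measure of progress in the nondegenerate case; see [2, Part I, §3.1].

The contribution here is to use that sum also to *scale the directions* at a degenerate point. The difference of two scaled directions then has a nonpositive product in the distinguished pair, whichever member of the pair is basic. No cases remain, and the two classes of matrices are treated together.

## 2. The PPM with P-matrices or positive semi-definite matrices

Except in Remark 2, $M$ is a P-matrix or positive semi-definite throughout the paper.

### 2.1. Review of the method

Principal pivots transform (1) into equivalent systems $w^h=q^h+M^hz^h$. Here $w_i^h$ is the basic and $z_i^h$ the nonbasic member of pair $i$, and $h$ counts the pivots. Letters without a superscript always refer to the original system. We need the following standard facts.

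**Lemma 1.** *Let $A$ be $M$ or one of its principal transforms $M^h$.*

*(a) If $u=Av$ and $u_iv_i\le0$ for all $i$, then $u_iv_i=0$ for all $i$.*

*(b) Each $a_{ii}$ is nonnegative. If $a_{ii}=0$, then $M$ is not a P-matrix, and $a_{ij}=-a_{ji}$ for all $j$.*

*Proof.* If $M$ is positive semi-definite, every solution of $u=Mv$ has $\sum_i u_iv_i\ge0$. If $M$ is a P-matrix, every nonzero solution has $u_iv_i>0$ for some $i$, by a theorem of Fiedler and Pták [10]. Principal pivots only interchange the names $u_i$ and $v_i$ for some indices, so these properties pass to $A$. This gives (a).

Taking $v$ to be a unit vector gives $a_{ii}\ge0$, with strict inequality for a P-matrix. If $a_{ii}=0$, the symmetric positive semi-definite matrix $A+A^T$ has a zero diagonal entry, so its $i$-th row vanishes. □

Fix a number $\beta<\min\{0,q_1,\dots,q_n\}$. For a P-matrix, $\beta=-\infty$ is also allowed. The *lower bound* of a variable is $0$ if its current value is nonnegative, and $\beta$ otherwise. A variable is *blocking* if it is at its lower bound and further motion would decrease it.

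**Symmetric version of the PPM [4], [8], with the least-index rule.**

*Step 0.* Start from (1) at the point $(w,z)=(q,0)$.

*Step 1.* If $q^h\ge0$, stop with the solution $(w^h,z^h)=(q^h,0)$. Otherwise select a variable with negative value, call it *distinguished*, and let $s$ be its index.

*Step 2.* Increase the *driving variable* $z_s^h$, keeping the other nonbasic variables fixed, until the distinguished variable reaches $0$ or some variable is blocking. If neither ever happens, stop and declare the problem infeasible.

*Step 3.* If the distinguished variable has reached $0$, make it nonbasic, pivoting on $m_{ss}^h$ if necessary, and go to Step 1.

*Step 4.* Otherwise let $w_r^h$ be the blocking variable of least index. Pivot on $m_{rr}^h$ if it is positive, and on the principal submatrix with indices $r,s$ if it is zero. Go to Step 2.

The precedence of Step 3 and the choice in Step 4 are parts (A) and (B) of Chang's rule. The work between two visits to Step 1 is a *major cycle*.

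All these pivots are possible. In Step 3, a basic distinguished variable has just increased, so $m_{ss}^h>0$. In Step 4 we have $m_{rs}^h<0$. Lemma 1(b) then gives $r\ne s$ and, when $m_{rr}^h=0$, a determinant $-m_{rs}^hm_{sr}^h>0$.

Every nonbasic variable other than the driving variable is at its lower bound, and at Step 1 all of them are. In particular, if no variable is negative at Step 1, then $z^h=0$ and $q^h\ge0$, so the selection in that step is always possible.

### 2.2. Least-index paths

We now isolate what the three algorithms have in common. Consider a system of linear equations whose variables include pairs $(w_i,z_i)$, $i\in I\subseteq\{1,\dots,n\}$. Each member of these pairs has a fixed lower bound, possibly $-\infty$. A *direction* $d$ is a solution of the homogeneous system. Its components for $w_i$ and $z_i$ are written $u_i$ and $v_i$ and are called *rates*.

A *least-index path* is a sequence of *moves* through solutions that respect the bounds. Each move starts where the preceding one ended, and the following rules apply.

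(i) During a move, one member of each pair $i\in I$ is *held* at its bound. The solutions of the equations with these variables so fixed form a line. The point travels along this line in a direction $d\neq0$, possibly through distance zero.

(ii) At the end of the move, some member of these pairs is blocking, that is, at its bound with negative rate. The blocking variable of least index is *chosen*. In the next move it is held in place of its complement, which is *released*. The other held variables stay the same.

The last move, if there is one, is exempt from (ii) and may be unbounded.

A *clock* for the path is a linear function $\tau$ of the variables with two properties.

(C1) The direction $d$ of every move has $\tau(d)>0$.

(C2) If any direction $d$ has $\tau(d)=0$ and $u_iv_i\le0$ for all $i\in I$, then $u_iv_i=0$ for all $i\in I$.

**Lemma 2.** *A least-index path that has a clock is finite.*

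*Proof.* Suppose the path is infinite. The endpoint of a move is determined by the held variables and the chosen variable, so there are finitely many endpoints. Since $\tau$ increases strictly whenever the point changes, the point is eventually stationary.

Let $K$ be the set of indices chosen infinitely often, and let $k=\max K$. Discard finitely many moves, so that the point is stationary and only indices in $K$ are chosen. For $i\in K$, the variables $w_i$ and $z_i$ are chosen alternately, so both are at their bounds.

Take a move that chooses $w_k$, with direction $d$, and a move that chooses $z_k$, with direction $d'$. By (C1), we may scale them so that $\tau(d)=\tau(d')=1$. Held variables have rate zero, so $u_iv_i=u_i'v_i'=0$, and

$$\pi_i:=(u_i-u_i')(v_i-v_i')=-u_iv_i'-u_i'v_i\qquad(i\in I).\tag{4}$$

- If $i\notin K$, the same member of pair $i$ is held in both moves. Hence $\pi_i=0$.
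- If $i\in K$ and $i<k$, neither member is blocking in either move, by the least-index rule. All four rates are therefore nonnegative, and $\pi_i\le0$.
- For $i=k$ we have $u_k<0$, $v_k'<0$ and $u_k'=v_k=0$. Hence $\pi_k<0$.

Since $\tau(d-d')=0$, the direction $d-d'$ violates (C2). □

### 2.3. Finiteness of the method

**Theorem 1.** *If $M$ is a P-matrix or positive semi-definite, each major cycle of the symmetric PPM with the least-index rule is finite.*

*Proof.* Suppose a major cycle is infinite. A nonnegative variable never becomes negative, so the lower bounds are eventually fixed. From then on, the executions of Step 2 form a least-index path for (1), with $I=\{1,\dots,n\}\setminus\{s\}$ and held variables $z_i^h$, $i\in I$. Put

$$\tau=w_s+z_s.$$

In Step 2, $\tau$ has rate $1+m_{ss}^h>0$, which is (C1). If a direction has $\tau(d)=0$, then $u_sv_s=-u_s^2\le0$, so Lemma 1(a) gives (C2). Thus $\tau$ is a clock, contrary to Lemma 2. □

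**Corollary.** *Under the same hypothesis, the method processes $(q,M)$ in finitely many steps. If $M$ is a P-matrix, it finds a solution.*

*Proof.* At most $n$ variables are negative at the start, and each completed major cycle lowers their number. Hence the method stops, and it remains to justify a stop in Step 2.

At such a stop the distinguished variable does not increase, so it is the basic variable $w_s^h$ and $m_{ss}^h=0$. Thus $M$ is not a P-matrix and $\beta$ is finite. Since nothing ever blocks, column $s$ of $M^h$ is nonnegative. By Lemma 1(b), row $s$ is nonpositive. The current values satisfy $z_j^h\le0$ for $j\ne s$, so $q_s^h\le w_s^h<0$. The equation in row $s$ therefore has no nonnegative solution. □

**Remark 1.** The proof also gives Chang's description of stalling: while the point is stationary, two choices of an index $k$ are separated by the choice of a larger index. Otherwise, take two successive choices of $k$ with only smaller indices between them. Apply (4) to these two moves, with $K$ the set of indices chosen from the first to the second, inclusive.

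**Remark 2.** A matrix is *sufficient* if both it and its transpose have property (a) of Lemma 1. Principal transforms of sufficient matrices are sufficient [6]. For finite $\beta$, we used (b) only to know that $a_{ii}\ge0$, and that $\operatorname{sign}a_{ij}=-\operatorname{sign}a_{ji}$ when $a_{ii}=0$.

Both facts hold for a sufficient $A$. The first follows from (a) with a unit vector. For the second, let $a_{ii}=0\neq a_{ji}$, and take $v_i=1$, $v_j=\varepsilon$, with all other components zero. The two products are $\varepsilon a_{ij}$ and $\varepsilon(a_{ji}+\varepsilon a_{jj})$. For small $\varepsilon$ with $\varepsilon a_{ji}<0$, the latter is negative, so the former is positive. Thus $a_{ij}a_{ji}<0$. If $a_{ij}\ne0$, apply the same argument to $A^T$.

Hence, with $\beta$ finite, the method processes $(q,M)$ for every sufficient $M$. This extension is due to Cottle and Chang [7].

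## 3. The asymmetric version

The asymmetric PPM starts each major cycle in the same way. In Step 4, it exchanges the chosen variable with the driving variable, and then drives the complement of the chosen variable. In Step 3, it exchanges the distinguished variable, if basic, with the driving variable. The next lemma handles both this version and Lemke's algorithm.

**Lemma 3.** *On a least-index path with a clock, a released variable has positive rate in the next move.*

*Proof.* By symmetry, suppose $w_k$ is chosen. Let $d$ and $d'$ be the directions of this move and the next, scaled so that $\tau(d)=\tau(d')=1$. Then $u_k<0$ and $v_k=u_k'=0$. In (4), $\pi_i=0$ for $i\ne k$, and $\pi_k=-u_kv_k'$. Thus (C2) gives $v_k'\ge0$.

If $v_k'=0$, then $d'$ fixes every variable held in the first move, so it is a nonzero multiple of $d$. This contradicts $u_k'=0\ne u_k$. □

This proof involves only directions, so it remains valid if the bounds change between moves.

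**Theorem 2.** *If $M$ is a P-matrix or positive semi-definite, the two versions of the PPM with the least-index rule make the same moves. Hence Theorem 1 and its Corollary hold for both.*

*Proof.* The first move of a major cycle is common to both versions. Suppose they agree up to an execution of Step 4. After that step, the nonbasic variables of the asymmetric version are the held variables of the next symmetric move, together with the released variable. Driving the released variable therefore traces the same line, and by Lemma 3 in the same sense. So the next move and its outcome agree.

When the major cycle is completed, the nonbasic variables of both versions are the held variables and the distinguished variable. □

# PART II

# THE LEAST-INDEX RULE IN THE ALGORITHMS OF COTTLE AND LEMKE

## 1. Introduction

Chang treats these two algorithms by identifying each with a major cycle of the PPM for a bordered matrix. With Lemma 2, it is enough to exhibit a clock. The clock used below in the semi-definite case is suggested by Chang's bordering: up to a constant, it is the sum of the added pair when the corner entry is zero. We begin with Cottle's algorithm, because Lemke's algorithm follows an initial part of its path.

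## 2. Cottle's parametric algorithm

### 2.1. Review of the algorithm

Let $q\ge0$ and $p\in\mathbb R^n$. The algorithm [5] solves $(q+\alpha p,M)$ for increasing $\alpha\ge0$. It works with principal transforms $w^h=q^h+\alpha p^h+M^hz^h$ of

$$w=q+\alpha p+Mz.\tag{5}$$

All lower bounds are zero. With the least-index rule, and with the ratio tests expressed as motions, the algorithm is as follows.

*Step 0.* Start at $\alpha=0$, $z=0$, $w=q$.

*Step 1.* Increase $\alpha$, keeping $z^h=0$. If $p^h\ge0$, stop: this basis gives a solution for all larger $\alpha$. Otherwise blocking occurs at some value $\bar\alpha$. Let $w_r^h$ be the blocking variable of least index.

*Step 2.* If $m_{rr}^h>0$, pivot on it and go to Step 1.

*Step 3.* If $m_{rr}^h=0$, increase $z_r^h$, keeping $\alpha=\bar\alpha$ and the other nonbasic variables at zero. If column $r$ of $M^h$ is nonnegative, stop: every $\alpha>\bar\alpha$ gives an infeasible problem. Otherwise let $w_s^h$ be the blocking variable of least index, pivot on the principal submatrix with indices $r,s$, and go to Step 1.

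Lemma 1(b) justifies Step 3. The pivot block has determinant $(m_{sr}^h)^2>0$. At a stop, row $r$ of $M^h$ is nonpositive, while $q_r^h+\alpha p_r^h<0$ for $\alpha>\bar\alpha$.

### 2.2. Finiteness of the algorithm

**Theorem 3.** *If $M$ is a P-matrix or positive semi-definite, Cottle's algorithm with the least-index rule is finite for every $q\ge0$ and every $p$.*

*Proof.* The motions in Steps 1 and 3 form a least-index path for (5), with $I=\{1,\dots,n\}$. In Step 1 the held variables are the $z_i^h$. In Step 3 they are $w_r^h$ and the $z_i^h$ with $i\ne r$. Indeed, since $m_{rr}^h=0$ and $p_r^h<0$, holding these variables at zero fixes $\alpha=\bar\alpha$ and leaves $z_r^h$ free.

By Lemma 2, it suffices to find a clock. Directions satisfy $u=\lambda p+Mv$, where $\lambda$ is the rate of $\alpha$.

If $M$ is a P-matrix, Step 3 never occurs, and $\tau=\alpha$ is a clock by Lemma 1(a).

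If $M$ is positive semi-definite, take $\tau=\alpha-p^Tz$. Every direction satisfies

$$u^Tv\ge\lambda\,p^Tv.\tag{6}$$

When $\tau(d)=0$, the right side is $\lambda^2\ge0$, which gives (C2).

A direction $d$ of Step 1 has $\lambda=1$ and $u^Tv=0$. Hence (6) gives $\tau(d)\ge1$.

Suppose Step 3 follows, with direction $d'$. Then $u'=Mv'$ and $v'^TMv'=u'^Tv'=0$. By semi-definiteness $(M+M^T)v'=0$, that is, $M^Tv'=-u'$. Therefore

$$p^Tv'=(u-Mv)^Tv'=\sum_i(u_iv_i'+v_iu_i')=p_r^h.$$

For the last equality, each pair $i\ne r$ has the same held member in both moves and contributes zero, while $(w_r^h,z_r^h)$ has rates $(p_r^h,0)$ in $d$ and $(0,1)$ in $d'$. Thus $\tau(d')=-p_r^h>0$, which completes (C1). □

## 3. Lemke's algorithm

If $q\ge0$, then $(w,z)=(q,0)$ solves $(q,M)$, so suppose $q\not\ge0$. Let $e\ge0$ have $e_i>0$ whenever $q_i<0$, and take $a>0$ with $q+ae\ge0$. Lemke's algorithm [12] uses the system

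$$w=q+z_0e+Mz.$$

Starting from $z=0$ and $z_0=a$, it drives $z_0$ downward until some $w_i$ blocks. At each step it exchanges the blocking variable of least index with the driving variable, and then increases the complement of the variable that left the basis. It stops with a solution as soon as $z_0$ reaches zero, since $z_0$ has index $0$ and wins every tie. It stops on a *ray* if nothing blocks.

**Theorem 4.** *If $M$ is a P-matrix or positive semi-definite, Lemke's algorithm with the least-index rule is finite. It stops on a ray only if $(q,M)$ is infeasible, and never does so for a P-matrix.*

*Proof.* Substituting $z_0=a-\alpha$ gives (5), with constant column $q+ae$ and $p=-e$. Compare Lemke's algorithm with Cottle's on this system. Their first moves coincide. After each common move, Lemke's nonbasic variables are the held variables of Cottle's next move, together with the released variable. By Lemma 3, increasing the released variable reproduces that move.

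The two algorithms therefore agree until $\alpha$ reaches $a$, if it does, and finiteness follows from Theorem 3.

Along a ray of Lemke's algorithm, $\alpha$ stays below $a$. The ray is therefore a stop in Step 3 of Cottle's algorithm, with $\bar\alpha<a$. This cannot occur for a P-matrix. When it occurs, the problem at $\alpha=a$, which is $(q,M)$, is infeasible. □

Theorems 1–4 and the Corollary prove Chang's theorem.

## 4. Chang's extension of Murty's scheme

The last algorithm of [2] starts from (1) and repeats the following step. If $q^h\ge0$, it stops with a solution. Otherwise it takes the least $r$ with $q_r^h<0$, and pivots on $m_{rr}^h$ if that entry is positive. If $m_{rr}^h=0$, it takes the least $s$ with $m_{sr}^h<0$ and pivots on the principal submatrix with indices $r,s$. If there is no such $s$, it declares the problem infeasible.

**Theorem 5.** *If $M$ is a P-matrix or positive semi-definite, this scheme processes $(q,M)$ in finitely many pivots.*

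*Proof.* As Chang observes, the scheme is Cottle's algorithm for $w=0+\alpha q+Mz$. In that system all pivots occur at the origin, so the blocking variables are exactly those with negative rate. Apply Theorem 3 and read the outcome at $\alpha=1$. □
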